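\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cond}{Condition}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{A.\arabic{asm}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf e}

\title{Risk Minimization for Time Series:\\ There Is No Best Misspecified Recursive Forecast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization is known to find the best forecast in a parametric class of recursive algorithms. We ask what the best recursive algorithm is when its functional form is left free. The algorithms update a state of fixed dimension, possibly one, and are contractions along their own path. The data are any integrable stationary time series without ties, and the loss is of the Bregman type. Our main result shows that an algorithm is a local minimizer of the risk only if its forecast is the conditional mean given the entire past. Every other algorithm is improved by a smooth perturbation that is arbitrarily small together with its first derivatives. The result is sharp, since it fails in every H\"older norm of order larger than one. It follows that misspecified linear recursions are always beaten by nonlinear ones on Gaussian data, and that the log-normal stochastic volatility model has no locally optimal stable algorithm of any dimension. We also bound the approximation error of scalar recursions with Lipschitz constant $B$. It is $B^{-2+o(1)}$ for Gaussian ARMA processes of any order above $(1,1)$, and it decays more slowly than any power of $B$ under stochastic volatility.
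\end{abstract}

\section{Introduction}

A forecast chosen by empirical risk minimization falls short of the optimal forecast for two reasons. The sample is finite, which causes an estimation error, and the class of algorithms is limited, which causes an approximation error \citep{DGL}. In time series the algorithms are usually recursive: a state is updated with each observation and the forecast is read from the state. \citet{BL} bound the estimation error for a class of threshold recursions that contains the ARMA(1,1) and GARCH(1,1) forecasts, without assuming that the class is correctly specified. They leave the approximation error aside. Their benchmark is the best algorithm of a given functional form, and this raises the question of what the best recursive algorithm is when no form is imposed.

For forecasts based on a fixed number of lags the answer is classical. The best forecast is the conditional mean given those lags. It always exists, and it is linear when the data are Gaussian. One might expect the same of recursions with a fixed number of states. There would then be a best updating rule, which a flexible enough estimator would recover even though the state is too small to summarize the past.

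In this paper we show that this is not so. We consider 1-step-ahead prediction of a general stationary time series under a Bregman loss, with algorithms that are stable in the sense of being contractions along their own path. Our main result is that \emph{a stable algorithm is a local minimizer of the risk if and only if its forecast equals the conditional mean given the infinite past}. Any other algorithm can be improved without adding a state, by a change in the updating rule that is arbitrarily small both in level and in slope. No mixing, Markov or parametric assumption is made on the data.

Two further results complete the picture. The first shows that the norm in the main result, which is the one in which stability conditions are expressed, cannot be strengthened. If the slope of the perturbation must also have a small H\"older seminorm, of any positive order, then arbitrarily poor local minimizers exist. The second shows that a scalar recursion can approach the optimal risk, but in general only if its updating rule becomes arbitrarily steep.

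We apply the results to Gaussian time series and to volatility forecasting. For Gaussian data, every stable linear recursion that is misspecified is beaten by a nonlinear recursion with the same number of states. For the log-normal stochastic volatility model, every stable algorithm of every dimension can be improved. In both cases we also bound the approximation error as a function of the Lipschitz constant of the updating rule.

The proof of the main result has four steps. If the forecast is not optimal, then some function of finitely many lags is correlated with the gradient of the risk (Proposition \ref{prop:adjoint}). The algorithm cannot compute this function, because it has forgotten the lags. After a negligible perturbation, the low-order digits of the state behave like independent uniform phases (Proposition \ref{prop:ties}). We use these phases as a channel. A relay of small oscillations reads a number from the state, multiplies it by a function of the current state and observation, and writes the product back. The effect of the relay on the risk is described by a companion recursion (Proposition \ref{prop:companion}). A mixed derivative of this effect can be computed exactly, and it is proportional to the correlation found in the first step (Proposition \ref{prop:tree}). The relay and this computation are the main new ideas of the paper.

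The paper is related to four strands of literature.
First, there is a long search for optimal updating rules. \citet{Nelson} shows that misspecified ARCH filters are consistent in a continuous-record limit, and \citet{NF} derive the rule that is optimal in that limit. \citet{BKL} establish a local information-theoretic property of a single score-driven update, \citet{HT} relate such updates to Bayesian ones, and \citet{KLS} find in simulations that they lose little against correctly specified parameter-driven models. We study the exact risk of the whole recursion under a fixed data generating process, and for this criterion no misspecified stable rule is optimal.

Second, the absence of spurious local minima is known for certain linear models that contain the truth \citep{AS,HMR}. Our result concerns nonlinear recursions, and the dimension of the state need not bear any relation to the data.

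Third, the closest results that we know of are set outside time series. \citet{Wit} gives a two-stage Gaussian control problem in which a nonlinear rule beats all linear rules by signalling through the state. \citet{DS} show that principal curves in the plane are saddle points of the squared distance criterion. Hiding a message in small displacements of a host signal is the idea behind digital watermarking \citep{CW}, and our relay borrows from it. What is new here is that the message must survive an arbitrary number of periods in one time-invariant feedback loop, and that the conclusion holds for all processes and algorithms in our framework.

Fourth, recursive algorithms are universal approximators when the state dimension grows \citep{GO}, and storing symbols in the digits of a real number is a familiar device \citep{SS}. The upper bounds on the approximation error use this device. Nonparametric estimation of updating rules is studied by \citet{BM} and \citet{DSC}. Our results show that, under misspecification, the forecasting risk does not define a smooth target for such estimators in the interior of the stable region.

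Section \ref{sec:framework} sets out the framework, Section \ref{sec:main} states the general results and Section \ref{sec:app} gives the applications. Section \ref{sec:proof} presents the steps of the proof of the main result, and Section \ref{sec:end} concludes. The Appendix contains the remaining proofs.

\section{Basic Definitions and Assumptions}\label{sec:framework}

\paragraph{Data generating process.}
The target is a real-valued time series $\{Y_t,t\in\mathbb Z\}$. We write $\F_t=\sigma(Y_s,s\le t)$ and $\mu_t=\E(Y_t\mid\F_{t-1})$.

\begin{asm}[Data generating process]\label{asm:dgp}
The process $\{Y_t\}$ is strictly stationary, $\E|Y_0|<\infty$, and $\mathbb P(Y_t=Y_0)=0$ for every $t\ge1$.
\end{asm}

The last requirement holds whenever $Y_t$ has a continuous distribution given its past. In particular, it holds for the stationary versions of the parameter-driven processes of \citet{BL}.

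\paragraph{Algorithms.}
A recursive algorithm with $k$ states is given by
\begin{equation}\label{eq:algo}
X_{t+1}=\Phi(X_t,Y_t),\qquad f_t=g(X_t),
\end{equation}
where $f_t$ is the forecast of $Y_t$. The updating rule $\Phi:\R^k\times\R\to\R^k$ is Borel measurable. The link $g:\R^k\to\R$ is fixed, continuously differentiable, and has a gradient that vanishes nowhere. We call the algorithm \emph{scalar} if $k=1$ and $g(x)=x$, so that $f_{t+1}=\Phi(f_t,Y_t)$. We use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

\begin{asm}[Stable algorithms]\label{asm:algo}
(i) The recursion \eqref{eq:algo} has a solution $X_t=\chi(Y_{t-1},Y_{t-2},\ldots)$ with $\chi$ Borel measurable.
(ii) There are an open set $O\subseteq\R^{k+1}$ and constants $r>0$ and $\rho\in[0,1)$ such that $\Phi$ is continuously differentiable on $O$, $\|\partial_x\Phi\|\le\rho$ on $O$, and almost surely $(X_t+u,Y_t)\in O$ for all $\|u\|\le r$.
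\end{asm}

An algorithm is understood to come with this solution. The assumption covers the threshold recursions of \citet{BL}, for which $O$ is the complement of the threshold lines. After a linear change of the state it also covers every linear recursion whose transition matrix has spectral radius less than one. Contraction is required only near the path of the algorithm.

\paragraph{Loss function.}
Let $\psi$ be twice continuously differentiable with $\psi''>0$ on an open interval $\mathcal S$. The associated Bregman loss is $L(y,f)=\psi(y)-\psi(f)-\psi'(f)(y-f)$. We write $\ell(y,x)=L(y,g(x))$.

\begin{cond}[Integrability]\label{cond:loss}
Almost surely $Y_t\in\mathcal S$ and $g(X_t+u)\in\mathcal S$ for all $\|u\|\le r$. Moreover, $\E\,\ell(Y_t,X_t)<\infty$ and $\E\sup_{\|u\|\le r}\|\nabla_x\ell(Y_t,X_t+u)\|<\infty$.
\end{cond}

For a scalar algorithm with finite risk the condition holds under the square loss. It also holds under the QLIKE loss, $\psi=-\log$, if the forecasts are bounded away from zero and $r$ is small.

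The risk of an algorithm and the optimal risk are
\[
R(\Phi)=\E L(Y_t,f_t),\qquad R^*=\E L(Y_t,\mu_t).
\]
Conditioning on $\F_{t-1}$ gives $R(\Phi)-R^*=\E L(\mu_t,f_t)$ \citep{BGW}. Hence $R(\Phi)=R^*$ if and only if $f_t=\mu_t$ almost surely. Otherwise we call the algorithm \emph{misspecified}.

\paragraph{Perturbations.}
For a continuously differentiable $\Delta:\R^k\times\R\to\R^k$ let
\[
\|\Delta\|_{C^1}=\sup\|\Delta\|+\sup\|\partial_x\Delta\|+\sup\|\partial_y\Delta\|.
\]
Set $\bar\eta=(1-\rho)\min(1,r)/2$ and $\bar\rho=(1+\rho)/2$, and suppose that $\|\Delta\|_{C^1}\le\bar\eta$. The maps $u\mapsto(\Phi+\Delta)(X_t+u,Y_t)-X_{t+1}$ are then $\bar\rho$-contractions of the closed ball of radius $r$ into itself. Iterating them from the infinite past gives the unique solution $X^\Delta_t$ of the perturbed recursion that stays within distance $r$ of $X_t$. It satisfies $\|X^\Delta_t-X_t\|\le\sup\|\Delta\|/(1-\rho)\le r/2$. Thus $\Phi+\Delta$ again satisfies Assumption \ref{asm:algo} and Condition \ref{cond:loss}. For two such perturbations, iterating the contraction inequality gives
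\begin{equation}\label{eq:cont}
\|X_0^\Delta-X_0^{\tilde\Delta}\|\le\sum_{j\ge1}\bar\rho^{\,j-1}\|(\Delta-\tilde\Delta)(X^\Delta_{-j},Y_{-j})\|.
\end{equation}
By dominated convergence, $R(\Phi+\Delta)$ is therefore continuous along pointwise convergent sequences in the ball $\|\Delta\|_{C^1}\le\bar\eta$.

\section{Risk Minimization}\label{sec:main}

We call $\Phi$ a \emph{local minimizer} if there is an $\eta\in(0,\bar\eta]$ such that $R(\Phi+\Delta)\ge R(\Phi)$ whenever $\|\Delta\|_{C^1}\le\eta$. This is a weak requirement. The competitors have the same state dimension and the same link, and their forecasts and contraction coefficients are nearly the same. Our main result is the following.

\begin{thm}\label{thm:main}
Let Assumptions \ref{asm:dgp} and \ref{asm:algo} and Condition \ref{cond:loss} hold. If $R(\Phi)>R^*$, then for every $\eta\in(0,\bar\eta]$ there is an infinitely differentiable $\Delta$ such that
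\[
\|\Delta\|_{C^1}\le\eta\qquad\text{and}\qquad R(\Phi+\Delta)<R(\Phi).
\]
Consequently, $\Phi$ is a local minimizer if and only if $f_t=\E(Y_t\mid Y_{t-1},Y_{t-2},\ldots)$ almost surely.
\end{thm}

The theorem applies even when the first variation of the risk vanishes in every direction, and even when the neglected information lies arbitrarily far in the past. It is not a consequence of convexity, as the next result shows. For $\alpha\in(0,1]$ let
\[
\|\Delta\|_{C^{1+\alpha}}=\|\Delta\|_{C^1}+\sup_{x\ne\tilde x,\;y}\frac{\|\partial_x\Delta(x,y)-\partial_x\Delta(\tilde x,y)\|}{\|x-\tilde x\|^\alpha}.
\]

\begin{thm}\label{thm:sharp}
Consider the square loss and the scalar algorithm $\Phi(x,y)=y/2$. For every $\alpha\in(0,1]$ and $c\in(0,1)$ there are a stationary Gaussian autoregression and an $\eta>0$ such that $R^*=cR(\Phi)>0$, and yet $R(\Phi+\Delta)>R(\Phi)$ whenever $0<\|\Delta\|_{C^{1+\alpha}}\le\eta$.
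\end{thm}

Thus, on the H\"older scale, order one is exactly the largest order for which Theorem \ref{thm:main} is true.

We next ask how far the risk can be lowered with a single state. Consider the square loss and suppose that $\E Y_0^2<\infty$. Let $\mathcal A_B$ be the class of stable scalar algorithms with finite risk such that $|\Phi(x,y)-\Phi(\tilde x,y)|\le B|x-\tilde x|$ for all $x$, $\tilde x$ and $y$. When $B>1$, such an algorithm may be steep away from its path. The approximation error of the class is
\[
\mathcal E(B)=\inf_{\Phi\in\mathcal A_B}R(\Phi)-R^*.
\]

\begin{thm}\label{thm:approx}
Let Assumption \ref{asm:dgp} hold with $\E Y_0^2<\infty$, and let $\sigma^2=\E\operatorname{Var}(\mu_{t+1}\mid\mu_t,Y_t)$. Then $\mathcal E(B)\ge\sigma^2/(1+B)^2$ for every $B\ge0$, and $\mathcal E(B)\to0$ as $B\to\infty$.
\end{thm}

This result is elementary. It shows that the approximation error of a scalar recursion is due to the bound on its slope. Section \ref{sec:app} shows that the lower bound is attained up to logarithms for Gaussian ARMA processes, and that it is far from attained under stochastic volatility.

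\subsection{Additional Discussion}

Theorem \ref{thm:main} has two consequences for empirical risk minimization. The first is that a misspecified benchmark can be lowered with a dictionary that does not depend on the data generating process. Let $\Delta_1,\Delta_2,\ldots$ be dense in the ball $\|\Delta\|_{C^1}\le\eta$ for locally uniform convergence. By \eqref{eq:cont} and the theorem, $R(\Phi+\Delta_i)<R(\Phi)$ for some $i$. Suppose that the data are ergodic and fix $n\ge i$. By the ergodic theorem, the minimizer of the average loss over $\Phi+\Delta_1,\ldots,\Phi+\Delta_n$ almost surely has a smaller risk than $\Phi$ in all large samples.

The second concerns pseudo-true values. Consider the square loss and the class $\mathcal C$ of continuously differentiable members of $\mathcal A_{B}$, with $B<1$. Suppose that a sequence of estimates in $\mathcal C$ has risk tending to $\inf_{\mathcal C}R$ and converges uniformly to some $\Phi\in\mathcal C$. The forecasts then converge uniformly, so $\Phi$ minimizes the risk over $\mathcal C$. By the theorem, either $R(\Phi)=R^*$ or $\sup|\partial_x\Phi|=B$. Under misspecification, therefore, the estimates either have no smooth uniform limit or converge to the boundary of the stability constraint, whichever bound $B<1$ is imposed.

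The Bregman form is used in only one line of the proof. For any loss $\ell$ that is continuously differentiable in $x$ and has the integrability in Condition \ref{cond:loss}, the proof shows that a local minimizer satisfies $\E[\nabla_x\ell(Y_t,X_t)\mid\F_{t-1}]=0$.

Finally, Theorem \ref{thm:main} is qualitative. The improvement may be small, and we do not claim that gradient descent finds it. Nor does the theorem cover recursions that contract only on average, such as the EGARCH filter \citep{SM}.

\section{Applications}\label{sec:app}

\paragraph{Forecasting a Gaussian time series.}
Let $\{Y_t\}$ be a zero-mean stationary Gaussian process with $\operatorname{Var}(Y_t-\mu_t)>0$, and consider the square loss. Assumption \ref{asm:dgp} holds. By Theorem \ref{thm:main}, a stable linear recursion with $k$ states is either exactly optimal or is beaten by another recursion with $k$ states. If it is the best linear recursion, then the better one is nonlinear.

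More can be said in the scalar case. We say that $\{Y_t\}$ is an ARMA(1,1) if $\mu_{t+1}$ is a linear combination of $\mu_t$ and $Y_t$. For $B\in(0,1)$ let $\mathcal E_{\rm lin}(B)$ be the approximation error of the class $f_{t+1}=\alpha_0+\alpha_1Y_t+\beta_1f_t$ with $|\beta_1|\le B$.

\begin{thm}\label{thm:gauss}
Suppose that the Gaussian process $\{Y_t\}$ is not an ARMA(1,1).

(i) If $B\in(0,1)$ and $\tilde B>B$, then $\mathcal E(\tilde B)<\mathcal E_{\rm lin}(B)$. The same holds with $\tilde B=B$ if a best linear rule has $|\beta_1|<B$.

(ii) If $B\in(0,1)$, then $\mathcal E(B)\ge\big(\frac{1-B}{1+B}\big)^2\mathcal E_{\rm lin}(B)$.

(iii) If $\{Y_t\}$ is an ARMA process whose polynomials have all their roots outside the unit circle, then there are positive constants $c$ and $C$ such that
\[
\frac{c}{B^2}\le\mathcal E(B)\le\frac{C\log^3B}{B^2}\qquad\text{for all }B\ge2.
\]
\end{thm}

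By part (i), an out-of-sample gain of a nonlinear recursion over the best linear one of the same order does not imply that the data are nonlinear. Part (ii) limits the size of the gain among contractions. In part (iii) the exponent does not depend on the order of the process, although a single number must stand in for the whole state of the Kalman filter.

\paragraph{Forecasting volatility using returns.}
Let $Y_t=\exp(H_t)z_t^2$ be the squared return of the stationary log-normal stochastic volatility model, where
\[
H_t=\varrho H_{t-1}+\xi_t,\qquad\varrho\in(0,1).
\]
Here $\{z_t\}$ and $\{\xi_t\}$ are independent i.i.d.\ sequences of zero-mean Gaussian variables, with $\operatorname{Var}z_t=1$ and $\operatorname{Var}\xi_t>0$. A nonzero mean of $H_t$ would only rescale $Y_t$.

\begin{thm}\label{thm:sv}
In the stochastic volatility model the following hold.

(i) No stable algorithm, with any number of states and any link, satisfies $f_t=\mu_t$ almost surely. Hence no stable algorithm that satisfies Condition \ref{cond:loss} is a local minimizer.

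(ii) Under the square loss, $B^\kappa\mathcal E(B)\to\infty$ as $B\to\infty$, for every $\kappa>0$.
\end{thm}

Part (i) applies, under the QLIKE loss, to the GARCH(1,1) forecast, to its threshold and multi-component versions, and to any stable rule that might replace them. The optimal filter of \citet{NF} thus has no exact counterpart among stable algorithms at a fixed sampling frequency. It is well known that finite-dimensional filters for the whole conditional distribution are exceptional \citep{FR}. Here we need, and prove, the corresponding statement for the point forecast alone.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The assumptions of Theorem \ref{thm:main} are maintained in this section. We write $\e$ for the first unit vector of $\R^k$, and a prime on a vector or matrix denotes transposition.

\subsection{Adjoint Process}

Let $A_t=\partial_x\Phi(X_t,Y_t)$ and $s_t=\nabla_x\ell(Y_t,X_t)$. The effect of a small change in $X_t$ on current and future losses is measured by the adjoint process
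\[
\lambda_t=\sum_{j\ge0}(A_{t+j-1}\cdots A_t)'s_{t+j}.
\]
The series converges in $L_1$ because $\|A_t\|\le\rho$, and $\lambda_t=s_t+A_t'\lambda_{t+1}$.

\begin{prop}\label{prop:adjoint}
(i) Let $\{Z_t\}$ be bounded and jointly stationary with $\{Y_t\}$, and let $\{V_t\}$ be the bounded solution of $V_{t+1}=A_tV_t+Z_t$. Then $\E(s_0'V_0)=\E(\lambda_1'Z_0)$.

(ii) If $R(\Phi)>R^*$, there are an integer $m\ge1$, a unit vector $b\in\R^k$ and smooth real functions $h_0,\ldots,h_m$ with compact support in $O$ such that
\[
\Gamma=\E\Big[\lambda_1'b\prod_{i=0}^mh_i(X_{i-m},Y_{i-m})\Big]\ne0.
\]
\end{prop}

The risk would fall if we could add a small multiple of $b\prod_ih_i$, with the right sign, to the update. This product involves $m$ lags that the algorithm no longer knows. We shall carry its partial products in the low-order digits of $\e'X_t$. For this we need the digits at different dates to be unrelated, which can be arranged at a negligible cost.

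\begin{prop}\label{prop:ties}
Suppose that $\Phi$ is a local minimizer. There are a bounded smooth function $a$ with bounded derivative and positive sequences $\tau_n\to0$ and $\eps_n\to0$ such that the algorithms $\Phi_n(x,y)=\Phi(x,y)+\tau_na(y)\e$, with states $X_t^n$, have the following properties.

(i) $R(\Phi_n)-R(\Phi)=o(\eps_n)$.

(ii) Almost surely, $|\sum_tc_t\,\e'X_t^n|/\eps_n\to\infty$ for every nonzero and finitely supported sequence of integers $\{c_t\}$.
\end{prop}

\subsection{Companion Recursion}

Suppose now, for a contradiction, that $R(\Phi)>R^*$ and that $\Phi$ is a local minimizer. Fix the objects given by Propositions \ref{prop:adjoint} and \ref{prop:ties}. Define the reading functions $\mathsf C_0=1$ and $\mathsf C_i(v)=\cos v$ for $1\le i\le m$. Define the writing functions $\mathsf S_i(v)=(\sin v)\e$ for $0\le i<m$ and $\mathsf S_m=b$. Given amplitudes $\zeta=(\zeta_0,\ldots,\zeta_m)$, frequencies $w=(w_1,\ldots,w_m)\in[1,2]^m$ and a scale $\eps=\pm\eps_n$, the \emph{relay} is the perturbation
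\begin{equation}\label{eq:relay}
\Delta_n(x,y)=\eps\sum_{i=0}^m\zeta_i\,h_i(x,y)\;\mathsf C_i\Big(\frac{w_i\,\e'x}{\eps}\Big)\;\mathsf S_i\Big(\frac{w_{i+1}\,\e'\Phi_n(x,y)}{\eps}\Big).
\end{equation}
The arguments of the constant functions $\mathsf C_0$ and $\mathsf S_m$ are to be ignored. Stage $i$ of the relay reads the current state at frequency $w_i$ and writes on the next state at frequency $w_{i+1}$. The derivatives of $\Phi_n$ are bounded on the supports of the $h_i$, uniformly in $n$. Hence there is a constant $C_0$, which does not depend on $n$, $w$ or $\zeta$, such that
\begin{equation}\label{eq:size}
\sup\|\Delta_n\|\le C_0\eps_n\|\zeta\|,\qquad\|\Delta_n\|_{C^1}\le C_0\|\zeta\|.
\end{equation}

To describe the effect of the relay, let $w$ be uniform on $[1,2]^m$ and let $\theta=\{\theta_{i,t}:1\le i\le m,\ t\in\mathbb Z\}$ be i.i.d.\ uniform on the circle $\R/2\pi\mathbb Z$. Take $w$, $\theta$ and $\{Y_t\}$ to be independent. The \emph{companion recursion} is
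\begin{align}
U_{t+1}&=A_tU_t+\sum_{i=0}^m\zeta_iD_{i,t}(U_t),\label{eq:comp}\\
D_{i,t}(u)&=h_i(X_t,Y_t)\;\mathsf C_i(\theta_{i,t}+w_i\e'u)\;\mathsf S_i(\theta_{i+1,t+1}+w_{i+1}\e'A_tu).\nonumber
\end{align}
The functions $D_{i,t}$ and their derivatives of each order are bounded by nonrandom constants. For small $\|\zeta\|$ the right-hand side of \eqref{eq:comp} is therefore a $\bar\rho$-contraction, and the recursion has a unique bounded solution. We set $J(\zeta)=\E(s_0'U_0)$.

\begin{prop}\label{prop:companion}
For every $\zeta$ with sufficiently small norm and for either choice of sign in $\eps=\pm\eps_n$,
\[
\int_{[1,2]^m}R(\Phi_n+\Delta_n)\,dw=R(\Phi_n)+\eps J(\zeta)+o(\eps_n).
\]
\end{prop}

\begin{prop}\label{prop:tree}
The function $J$ is infinitely differentiable near the origin, and
\[
\frac{\partial^{m+1}J}{\partial\zeta_0\cdots\partial\zeta_m}(0)=\Big(-\frac34\Big)^m\Gamma.
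\]
\end{prop}

We can now finish the proof. Let $\eta$ be a radius within which $\Phi$ minimizes the risk. Since $\Gamma\ne0$, Proposition \ref{prop:tree} shows that $J$ does not vanish identically on any neighborhood of the origin. Fix $\zeta$ such that $J(\zeta)\ne0$, $C_0\|\zeta\|\le\eta/2$ and Proposition \ref{prop:companion} applies. Give $\eps$ the sign opposite to that of $J(\zeta)$. By Propositions \ref{prop:ties} and \ref{prop:companion},
\[
\int_{[1,2]^m}R(\Phi_n+\Delta_n)\,dw=R(\Phi)-\eps_n|J(\zeta)|+o(\eps_n).
\]
For large $n$ there is thus a $w$ for which $R(\Phi_n+\Delta_n)<R(\Phi)$. By \eqref{eq:size} we also have $\|\Phi_n+\Delta_n-\Phi\|_{C^1}\le\eta$ for large $n$, which is a contradiction.

Hence every ball $\|\Delta\|_{C^1}\le\eta$ contains an improving perturbation. Convolving it with a smooth probability density of small support does not increase its norm and, by \eqref{eq:cont}, preserves the strict improvement. Conversely, an algorithm with $f_t=\mu_t$ has risk $R^*$ and cannot be improved. \qed

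\section{Conclusions}\label{sec:end}

An agnostic theory of forecasting replaces the true model with the best algorithm in a class. We have shown that for recursive algorithms this benchmark always depends on the restrictions that define the class. A stable recursion that neglects any useful information about the past can be made to carry some of it, with no additional state and with an arbitrarily small loss of stability. Only the optimal forecast admits no such improvement.

Two questions remain open. One is whether Theorem \ref{thm:main} extends to recursions that contract only on average. The other is whether $\mathcal E(B)$ is strictly decreasing on $(0,1)$ wherever it is positive. This would follow from a version of the theorem that is uniform over Lipschitz updating rules, which we have not obtained.

\appendix

\section{Proofs of Section \ref{sec:proof}}

\begin{proof}[Proof of Proposition \ref{prop:adjoint}]
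(i) We have $V_0=\sum_{j\ge0}A_{-1}\cdots A_{-j}Z_{-j-1}$. Shifting time by $j+1$ in the $j$th term gives $\E(s_0'V_0)=\sum_{j\ge0}\E(s_{j+1}'A_j\cdots A_1Z_0)=\E(\lambda_1'Z_0)$.

(ii) Suppose that $\Gamma=0$ for all choices of $m$, $b$ and $h_i$. The vector $W_t=(X_t,Y_t)$ takes values in $O$, and products of smooth compactly supported functions determine finite signed measures on $O^{m+1}$. Hence $\E(\lambda_1\mid W_{-m},\ldots,W_0)=0$ for all $m$. These $\sigma$-fields increase to $\F_0$, so $\E(\lambda_{t+1}\mid\F_t)=0$ for all $t$, by martingale convergence and stationarity. Since $s_t=\lambda_t-A_t'\lambda_{t+1}$ and $A_t$ is bounded and $\F_t$-measurable, $\E(s_t\mid\F_{t-1})=0$. For a Bregman loss $s_t=\psi''(f_t)(f_t-Y_t)\nabla g(X_t)$. It follows that $f_t=\mu_t$ almost surely, which contradicts $R(\Phi)>R^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ties}]
For $v\in[0,1]$ let $a(y)=\exp(v\arctan y)$, and let $V_t$ be the bounded solution of $V_{t+1}=A_tV_t+a(Y_t)\e$. Let $\{c_t\}$ be as in the statement, and let $t^*$ be the last date in its support. Then
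\[
\sum_tc_t\,\e'V_t=\sum_{j<t^*}d_j\exp(v\arctan Y_j),
\]
where the random coefficients $d_j$ do not depend on $v$, $\sum_j|d_j|<\infty$ and $d_{t^*-1}=c_{t^*}\ne0$. By Assumption \ref{asm:dgp} the $Y_j$ are almost surely distinct. As a function of $v$, the right-hand side is then the Laplace transform of a nonzero signed measure with compact support. It is entire and not identically zero, so it has finitely many zeros in $[0,1]$. There are countably many sequences $\{c_t\}$. By Fubini's theorem we can fix $v$ such that almost surely
\begin{equation}\label{eq:indep}
\sum_tc_t\,\e'V_t\ne0\quad\text{for all such }\{c_t\}.
\end{equation}

For small $|\tau|$ let $X_t(\tau)$ be the state of $\Phi+\tau a\e$. The quotient $(X_t(\tau)-X_t)/\tau$ is the bounded solution of the recursion for $V_t$ with $A_t$ replaced by the average of $\partial_x\Phi(\cdot,Y_t)$ over the segment from $X_t$ to $X_t(\tau)$. These averages have norm at most $\rho$ and converge to $A_t$ as $\tau\to0$. Hence the quotient converges boundedly to $V_t$. By Condition \ref{cond:loss} and dominated convergence, $\tau\mapsto R(\Phi+\tau a\e)$ is differentiable at zero. The derivative vanishes because $\Phi$ is a local minimizer.

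Take any sequence of small positive numbers $\tau_n\to0$. Let $\gamma_n=|R(\Phi_n)-R(\Phi)|/\tau_n$, which tends to zero, and set $\eps_n=\tau_n(\tau_n+\gamma_n)^{1/2}$. Then $|R(\Phi_n)-R(\Phi)|\le\eps_n\gamma_n^{1/2}$, which proves (i), and $\tau_n/\eps_n\to\infty$. Finally,
\[
\sum_tc_t\,\e'X_t^n=\sum_tc_t\,\e'X_t+\tau_n\Big(\sum_tc_t\,\e'V_t+o(1)\Big).
\]
If the first sum on the right is nonzero, then (ii) follows from $\eps_n\to0$. If it is zero, then (ii) follows from \eqref{eq:indep} and $\tau_n/\eps_n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:companion}]
Take $\|\zeta\|$ so small that \eqref{eq:comp} is a $\bar\rho$-contraction and $C_0\|\zeta\|\le\bar\eta/2$, and let $n$ be large. Let $\tilde X_t^n$ be the state of $\Phi_n+\Delta_n$, and define
\[
U_t^n=\frac{\tilde X_t^n-X_t^n}{\eps},\qquad\theta^n_{i,t}=\frac{w_i\,\e'X_t^n}{\eps}\pmod{2\pi}.
\]
By \eqref{eq:cont} and \eqref{eq:size}, $\|U_t^n\|\le C_0\|\zeta\|/(1-\bar\rho)$. Let $A_t^n$ be the average of $\partial_x\Phi(\cdot,Y_t)$ over the segment from $X_t^n$ to $\tilde X_t^n$. Then $\Phi_n(\tilde X_t^n,Y_t)=X_{t+1}^n+\eps A_t^nU_t^n$. Substituting this in \eqref{eq:relay} gives the exact recursion
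\[
U_{t+1}^n=A_t^nU_t^n+\sum_{i=0}^m\zeta_i\,h_i(\tilde X_t^n,Y_t)\,\mathsf C_i(\theta^n_{i,t}+w_i\e'U_t^n)\,\mathsf S_i(\theta^n_{i+1,t+1}+w_{i+1}\e'A_t^nU_t^n).
\]

Fix a realization of $\{Y_t\}$ outside a null set, and write $\mathcal U(w,\theta)$ for the solution of \eqref{eq:comp} at date zero. For each $t$ we have $\tilde X_t^n\to X_t$ and $A_t^n\to A_t$, uniformly in $w$. Thus $U^n_t$ solves \eqref{eq:comp} with phases $\theta^n$, up to an additive error $\varpi_t^n$. This error is bounded by a constant and tends to zero for each $t$, uniformly in $w$. By contraction,
\[
\|U_0^n-\mathcal U(w,\theta^n)\|\le\sum_{j\ge1}\bar\rho^{\,j-1}\|\varpi^n_{-j}\|\to0\quad\text{uniformly in }w.
\]

Next let $p$ be continuous on $[1,2]^m$, and let $\{c_{i,t}\}$ be a nonzero and finitely supported array of integers. We have $\sum_{i,t}c_{i,t}\theta^n_{i,t}=\sum_iw_i\nu_i^n$ modulo $2\pi$, where $\nu_i^n=\sum_tc_{i,t}\e'X_t^n/\eps$ does not depend on $w$. By Proposition \ref{prop:ties}(ii), $\max_i|\nu_i^n|\to\infty$. The Riemann--Lebesgue lemma gives
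\[
\int p(w)\exp\Big(\mathrm i\sum_{i,t}c_{i,t}\theta^n_{i,t}\Big)dw\to0.
\]
By the Stone--Weierstrass theorem, when $w$ is uniform the pair $(w,\theta^n)$ converges in distribution to $(w,\theta)$ on the compact product space. This holds for either sign of $\eps$. The function $\mathcal U$ is continuous on that space, since it is the uniform limit of the solutions started from zero at dates $-j$, $j\to\infty$. We conclude that $\int U_0^n\,dw$ converges almost surely and boundedly to $\E(U_0\mid\{Y_t\})$.

Finally, $\ell(Y_0,\tilde X_0^n)-\ell(Y_0,X_0^n)=\eps\,(s_0^n)'U_0^n$, where $s_0^n$ is the average of $\nabla_x\ell(Y_0,\cdot)$ over the segment from $X_0^n$ to $\tilde X_0^n$. By Condition \ref{cond:loss} and dominated convergence, $\E\sup_w\|s_0^n-s_0\|\to0$. Taking expectations and integrating over $w$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
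For fixed $\{Y_t\}$, $w$ and $\theta$, equation \eqref{eq:comp} is a fixed point equation in the Banach space of bounded sequences. Its right-hand side is a $\bar\rho$-contraction. It is smooth in $(\zeta,U)$, and for small $\|\zeta\|$ its derivatives of each order are bounded by nonrandom constants. By the implicit function theorem $U_t$ is smooth in $\zeta$, again with nonrandom bounds on its derivatives. Since $s_0$ is integrable, $J$ is smooth and may be differentiated under the expectation.

At $\zeta=0$ we have $U_t=0$. For a nonempty set $I\subseteq\{0,\ldots,m\}$, let $U_t^I$ be the derivative of $U_t$ taken once with respect to each $\zeta_i$, $i\in I$, at $\zeta=0$. Differentiating \eqref{eq:comp} gives $U^I_{t+1}=A_tU^I_t+Z^I_t$, where
\begin{equation}\label{eq:faa}
Z_t^I=\sum_{i\in I}\ \sum_{\{I_1,\ldots,I_l\}}D_{i,t}^{(l)}(0)\big[U_t^{I_1},\ldots,U_t^{I_l}\big].
\end{equation}
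The inner sum runs over the partitions of $I\setminus\{i\}$, and $D^{(l)}_{i,t}$ is the $l$th derivative viewed as a multilinear map. The empty partition contributes $D_{i,t}(0)$.

Take $I=\{0,\ldots,m\}$, and substitute $U_t^{K}=\sum_{j<t}A_{t-1}\cdots A_{j+1}Z_j^{K}$, for proper subsets $K$, repeatedly in \eqref{eq:faa}. Expand the derivatives of $D_{i,t}$ by the product rule. This expresses $Z_t^I$ as an absolutely and uniformly convergent series. Each term is specified by
\begin{itemize}
\item[(a)] a rooted tree with vertices $0,\ldots,m$;
\item[(b)] a date $t_i$ for each vertex, such that the root has date $t$ and every child has an earlier date than its parent;
\item[(c)] for each child of a vertex $i$, a choice of the factor of $D_{i,t_i}$, either $\mathsf C_i$ or $\mathsf S_i$, that this child differentiates.
\end{itemize}

We average a term over $\theta$. For $1\le i\le m$, the $i$th row of phases enters through exactly two factors. Vertex $i-1$ contributes $\sin^{(p_i)}(\theta_{i,t_{i-1}+1})$ and vertex $i$ contributes $\cos^{(q_i)}(\theta_{i,t_i})$. Here $p_i$ is the number of children of $i-1$ that differentiate its sine, and $q_i$ is the number of children of $i$ that differentiate its cosine. The phases are independent and uniform, so the average vanishes unless
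\begin{equation}\label{eq:select}
t_i=t_{i-1}+1\quad\text{and}\quad p_i+q_i\text{ is odd},\qquad i=1,\ldots,m.
\end{equation}

By the first condition in \eqref{eq:select}, the root is $m$, the dates are $t_i=t-m+i$, and every child has a smaller label than its parent. Vertex $0$ has no children, so $p_1=0$ and hence $q_1\ge1$. The only possible child of vertex $1$ is $0$. It must differentiate the cosine, so $q_1=1$ and $p_2=0$. In general, suppose that $p_i=0$ and that the vertices $0,\ldots,i-2$ have parents $1,\ldots,i-1$. Then $q_i\ge1$, and the only available child of $i$ is $i-1$. Hence $q_i=1$ and, if $i<m$, $p_{i+1}=0$. By induction exactly one term survives. Its tree is the path $0,1,\ldots,m$, and every derivative falls on a cosine.

The dates of this term are consecutive, so it contains no matrices $A_j$. It equals
\[
b\prod_{i=0}^mh_i(X_{t_i},Y_{t_i})\prod_{i=1}^m\big(-w_i\sin^2\theta_{i,t_i}\big).
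\]
Since $\E w_i=3/2$ and $\E\sin^2\theta_{i,t}=1/2$, we obtain
\[
\E(Z_t^I\mid\{Y_s\})=\Big(-\frac34\Big)^m\,b\prod_{i=0}^mh_i(X_{t-m+i},Y_{t-m+i}).
\]
By Proposition \ref{prop:adjoint}(i), the mixed derivative of $J$ is $\E(s_0'U_0^I)=\E(\lambda_1'Z_0^I)=(-3/4)^m\Gamma$.
\end{proof}

\section{Proofs of Sections \ref{sec:main} and \ref{sec:app}}

Below, $\|\cdot\|_2$ is the $L_2$ norm of a random variable, and $C$ is a constant that may change from line to line.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $n=2q$, where the integer $q$ is chosen below as a function of $\alpha$. Every sequence in $(-1,1)$ is a partial autocorrelation function \citep{Ramsey}. Take the zero-mean, unit-variance Gaussian autoregression whose partial autocorrelations are $1/2$ at lag $1$, $(1-c)^{1/2}$ at lag $n+1$, and zero at all other lags. Then $R(\Phi)=3/4$ and $R^*=3c/4$. Any $n+1$ consecutive observations are distributed as those of an AR(1) with coefficient $1/2$. In particular, $v=Y_0-Y_{-1}/2$ is independent of $(Y_{-n},\ldots,Y_{-1})$.

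Let $0<\|\Delta\|_{C^{1+\alpha}}\le\eta\le1/2$. The perturbed forecast is $Y_{t-1}/2+\delta_t$, where $\delta_{t+1}=\Delta(Y_{t-1}/2+\delta_t,Y_t)$ and $|\delta_t|\le1$. Set $N=\|\Delta(Y_{-1}/2,Y_0)\|_2$. Then $0<N\le\eta$ and $N\le(1+\eta)\|\delta_0\|_2$. Therefore
\begin{equation}\label{eq:gain}
R(\Phi+\Delta)-R(\Phi)=\E\delta_0^2-2\E(v\delta_0)\ge N^2/4-2\E(v\delta_0).
\end{equation}

Let $\tilde\delta_t$ follow the same recursion from $\tilde\delta_{-n+1}=0$. Then $\tilde\delta_0$ is a function of $Y_{-n},\ldots,Y_{-1}$, so $\E(v\tilde\delta_0)=0$. For $y=(y_1,y_2)$ define $S(y)=\max_{|u|\le1}|\partial_x\Delta(y_1/2+u,y_2)|$, which is at most one. We have $|\delta_{t+1}-\tilde\delta_{t+1}|\le S(Y_{t-1},Y_t)|\delta_t-\tilde\delta_t|$. Keeping every other factor and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:prod}
|\E(v\delta_0)|\le\Big\|\prod_{i=1}^qS(Y_{-2i},Y_{-2i+1})\Big\|_2.
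\end{equation}

We now bound $S$ in terms of $N$. Let $x_0=y_1/2+u$ attain the maximum that defines $S=S(y)$, and let $l=(S/2)^{1/\alpha}\le1$. On $[x_0,x_0+l]$ the function $\Delta(\cdot,y_2)$ is monotone, with slope at least $S/2$ in absolute value. The integral of its square over this interval is thus at least $(S/2)^2l^3/12$. With $p=2+3/\alpha$ this gives
\[
S(y)^p\le C\int_{|x-y_1/2|\le2}\Delta(x,y_2)^2\,dx.
\]
Let $\phi$ be the density of $(Y_{-1}/2,Y_0)$, and set $W(y)=\int_{|x-y_1/2|\le2}\Delta(x,y_2)^2\phi(x,y_2)\,dx$. Then $\int_{\R^2}W=8N^2$, and $S(y)^p\le C\exp(C_1\|y\|^2)W(y)$ for an absolute constant $C_1$. Let $\kappa=\min\{2/p,1/(12C_1)\}$, which does not depend on $q$. Since $S\le1$,
\[
S(y)^2\le S(y)^{p\kappa}\le C\exp(\|y\|^2/12)\,W(y)^\kappa.
\]

The covariance matrix of $(Y_{-n},\ldots,Y_{-1})$ has eigenvalues in $[1/3,3]$. Its density is therefore at most a constant times $\exp(-\sum_jy_j^2/6)$. By H\"older's inequality, the square of the right-hand side of \eqref{eq:prod} is at most
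\[
C\Big(\int_{\R^2}W(y)^\kappa\exp(-\|y\|^2/12)\,dy\Big)^q\le CN^{2\kappa q},
\]
where $C$ depends only on $\alpha$ and $q$. Take $q=\lceil3/\kappa\rceil$. By \eqref{eq:gain}, $R(\Phi+\Delta)-R(\Phi)\ge N^2/4-CN^3$, which is positive when $\eta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $\Phi\in\mathcal A_B$. Under the square loss $R(\Phi)-R^*=\|f_0-\mu_0\|_2^2$. By stationarity,
\begin{equation}\label{eq:defect}
\|\mu_1-\Phi(\mu_0,Y_0)\|_2\le\|\mu_1-f_1\|_2+B\|f_0-\mu_0\|_2=(1+B)\|f_0-\mu_0\|_2.
\end{equation}
The left-hand side is at least $\sigma$, which proves the lower bound.

For the limit, partition $\R$ into finitely many intervals and let $\iota(y)$ be the label of the interval that contains $y$. By martingale convergence, if the partition is fine and $n$ is large, then $\mu_t$ is arbitrarily close in $L_2$ to some $f_t=F(\iota(Y_{t-1}),\ldots,\iota(Y_{t-n}))$. After an arbitrarily small change, $F$ is injective on its finite domain. Define
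\[
\Phi(F(i_1,\ldots,i_n),y)=F(\iota(y),i_1,\ldots,i_{n-1}).
\]
For each value of $\iota(y)$, extend $\Phi(\cdot,y)$ to a smooth Lipschitz function on $\R$ that is constant near each value of $F$. Then $f_t$ solves the recursion. The law of $Y_t$ has no atoms, since by the Poincar\'e recurrence theorem an atom would produce ties. Hence the algorithm is stable with $\rho=0$, and it belongs to $\mathcal A_B$ for some finite $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
(i) On $|\beta_1|\le B$ the risk of a linear rule is continuous in its parameters, and it tends to infinity uniformly as $|\alpha_0|+|\alpha_1|\to\infty$. So a best linear rule exists. It is misspecified because the process is not an ARMA(1,1). Apply Theorem \ref{thm:main} with $\eta\le\tilde B-|\beta_1|$.

(ii) Let $\Phi\in\mathcal A_B$, and let $P=\alpha_0+\alpha_1Y_0+\beta_1\mu_0$ be the linear projection of $\Phi(\mu_0,Y_0)$ on $(1,Y_0,\mu_0)$. The variable $\tilde\mu=\mu_0-\E(\mu_0\mid Y_0)$ is independent of $Y_0$, and given $Y_0$ the variable $\Phi(\mu_0,Y_0)$ is a $B$-Lipschitz function of $\tilde\mu$. Hence $|\beta_1|=|\operatorname{Cov}(\Phi(\mu_0,Y_0),\tilde\mu)|/\operatorname{Var}\tilde\mu\le B$, where we take $\beta_1=0$ if $\tilde\mu=0$. Since $\E(\mu_1\mid\mu_0,Y_0)$ is linear, $\|\mu_1-P\|_2\le\|\mu_1-\Phi(\mu_0,Y_0)\|_2$. The linear recursion $\bar f_t$ with the coefficients of $P$ satisfies $\|\mu_1-\bar f_1\|_2\le\|\mu_1-P\|_2+B\|\mu_0-\bar f_0\|_2$. Together with \eqref{eq:defect}, this gives $(1-B)\|\mu_0-\bar f_0\|_2\le(1+B)\|\mu_0-f_0\|_2$.

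(iii) Gaussian conditional means are linear and the process is not an ARMA(1,1), so $\sigma>0$. The lower bound follows from Theorem \ref{thm:approx}.

For the upper bound, write $\mu_{t+1}=\sum_{j\ge0}\varphi_jY_{t-j}$, where $\varphi_j$ decays geometrically. Given a small $\eps>0$, let $[y]$ be the projection of $y$ on $[-M,M]$. We can choose $1\le M\le C\log^{1/2}(1/\eps)$ and $n\le C\log(1/\eps)$ such that $\|\mu_{t+1}-\sum_{j<n}\varphi_j[Y_{t-j}]\|_2\le\eps$. Let $d_j(y)$ be an integer nearest to $\varphi_j[y]/\eps$, and define the integer registers
\[
N_{i,t}=\sum_{j=i}^{n-1}d_j(Y_{t-1-j+i}),\qquad i=0,\ldots,n.
\]
They satisfy $N_{n,t}=0$ and $N_{i,t+1}=N_{i+1,t}+d_i(Y_t)$ for $i<n$. They are bounded in absolute value by an integer $Q$ with $1\le Q\le CM/\eps$. Let $D=4Q+1$ and
\[
f_t=\eps\sum_{i<n}D^{-i}N_{i,t}.
\]
Then $|f_t-\eps N_{0,t}|\le\eps/4$, and so $\|f_t-\mu_t\|_2\le\eps/4+n\eps/2+\eps$. Moreover,
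\[
f_{t+1}=D(f_t-\eps N_{0,t})+\eps\sum_{i<n}D^{-i}d_i(Y_t).
\]

The first term on the right equals $D\Lambda(f_t)$, where $\Lambda$ is the $1$-Lipschitz triangular wave of period $\eps$ that is the identity on $[-\eps/4,\eps/4]$. The forecast takes finitely many values. We may therefore replace $D\Lambda$ with a smooth $2D$-Lipschitz function that agrees with it at these values and is constant near each of them. The second term is a step function of $Y_t$ with finitely many jumps. The resulting algorithm is stable and belongs to $\mathcal A_{2D}$.

For large $B$, take $\eps=C_2B^{-1}\log^{1/2}B$ with $C_2$ large enough that $2D\le B$. Then $\mathcal E(B)\le Cn^2\eps^2\le CB^{-2}\log^3B$. Bounded values of $B\ge2$ are covered by the rule $\Phi=0$ after enlarging $C$.
\end{proof}

We turn to the stochastic volatility model. As a function of $H_t=h$, the likelihood of $Y_t=y$ is proportional to $q_y(h)=\exp(-h/2-ye^{-h}/2)$. By Bayes' rule $\mu_{t+1}=F_t(Y_t)$, where
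\[
F_t(y)=\E(e^{\xi_0})\,\frac{\E[e^{\varrho H_t}q_y(H_t)\mid\F_{t-1}]}{\E[q_y(H_t)\mid\F_{t-1}]}.
\]
The next lemma shows that the random function $F_t$ is infinite-dimensional.

\begin{lemma}\label{lem:sv}
Let $y_1,\ldots,y_m$ be distinct positive numbers, and let $\mathcal N\subset\R^m$ be a Borel set of Lebesgue measure zero. Then $\mathbb P\{(F_0(y_1),\ldots,F_0(y_m))\in\mathcal N\}<1$.
\end{lemma}

\begin{proof}
Condition on $\F_{-1}$, and let $\E_0$ denote the conditional expectation. Almost surely, $\E_0e^{vH_0}<\infty$ for all real $v$. For $u\in[0,\infty)^n$ define
\[
G_n(u,y)=\log\frac{\E_0[e^{\varrho H_n}q_y(H_n)\prod_{t=0}^{n-1}q_{u_t}(H_t)]}{\E_0[q_y(H_n)\prod_{t=0}^{n-1}q_{u_t}(H_t)]}.
\]
Up to an additive constant, $\log F_n(y)=G_n(Y_0,\ldots,Y_{n-1},y)$. By dominated convergence $G_n$ is continuously differentiable in $u$ up to the boundary. Let $\tilde\E_n$ be the expectation obtained from $\E_0$ by the change of measure proportional to $\exp(-\sum_{t=0}^{n-1}H_t/2)$. For $1\le j\le n$,
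\begin{equation}\label{eq:jac}
-2\frac{\partial G_n}{\partial u_{n-j}}(0,y)=\frac{\tilde\E_n[e^{-H_{n-j}}e^{\varrho H_n}q_y(H_n)]}{\tilde\E_n[e^{\varrho H_n}q_y(H_n)]}-\frac{\tilde\E_n[e^{-H_{n-j}}q_y(H_n)]}{\tilde\E_n[q_y(H_n)]}.
\end{equation}

Under $\tilde\E_n$ the variables $H_0,\xi_1,\ldots,\xi_n$ remain independent. The law of $H_0$ is tilted exponentially, with a coefficient that is bounded in $n$. Each $\xi_t$ remains Gaussian with the same variance, and its mean is shifted by a bounded amount that depends only on $n-t$. For fixed $j$, the moment generating function of $(H_{n-j},H_n)$ therefore converges everywhere to that of a Gaussian vector with equal variances and correlation $\varrho^j$. Let $\gamma$ be the limit law of $H_n$. Under the limit law of the pair, the conditional mean of $e^{-H_{n-j}}$ given $H_n=h$ is $c_j\exp(-\varrho^jh)$ for some $c_j>0$. Expectations of continuous functions of at most exponential growth converge, so \eqref{eq:jac} converges to
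\[
K_j(y)=c_j\int\exp(-\varrho^jh)\,\nu_y(dh),\qquad\nu_y(dh)=(a_ye^{\varrho h}-b_y)\,q_y(h)\,\gamma(dh),
\]
where $a_y$ and $b_y$ are positive normalizing constants.

Suppose that $\sum_iv_iK_j(y_i)=0$ for all $j\ge1$. The Laplace transform of $\sum_iv_i\nu_{y_i}$ is entire and vanishes along the convergent sequence $\varrho^j$. Hence $\sum_iv_i\nu_{y_i}=0$, that is,
\[
\sum_iv_i(a_{y_i}e^{\varrho h}-b_{y_i})\exp(-y_ie^{-h}/2)=0\quad\text{for all }h.
\]
As $h\to-\infty$, the term with the smallest $y_i$ among those with $v_i\ne0$ would dominate the others. So all $v_i$ are zero, and the matrix $(K_j(y_i))_{i\le m,\,j\ge1}$ has $m$ linearly independent columns.

It follows that almost surely, for all large $n$, the map $u\mapsto(G_n(u,y_i))_{i\le m}$ has rank $m$ at the origin. It then has rank $m$ on a nonempty open subset of $(0,\infty)^n$. Fix $n$ such that this happens with positive probability. On that open set the map is a submersion, so the preimage of a null set is null. Given $\F_{-1}$, the vector $(Y_0,\ldots,Y_{n-1})$ has a positive density on $(0,\infty)^n$. Hence $(F_n(y_i))_{i\le m}\notin\mathcal N$ with positive probability, and the claim follows by stationarity.
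\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sv}]
Given $\F_{-1}$, the law of $Y_0$ is equivalent to Lebesgue measure on $(0,\infty)$. By Fubini's theorem, an almost sure relation between $Y_0$ and $\F_{-1}$-measurable variables thus remains almost surely true when $Y_0$ is replaced by $y$, for Lebesgue almost every $y>0$.

(i) Suppose that $f_t=\mu_t$ for a stable algorithm with $k$ states. Almost surely $(X_0,Y_0)\in O$ and $F_0(Y_0)=g(\Phi(X_0,Y_0))$. We can therefore choose distinct $y_1,\ldots,y_{k+1}$ such that almost surely $(X_0,y_i)\in O$ and $F_0(y_i)=g(\Phi(X_0,y_i))$ for all $i$. The map $x\mapsto(g(\Phi(x,y_i)))_{i\le k+1}$ is continuously differentiable on the open set $\{x\in\R^k:(x,y_i)\in O\text{ for all }i\}$. Its image is a null subset of $\R^{k+1}$, which contradicts Lemma \ref{lem:sv}. The second assertion follows from Theorem \ref{thm:main}.

(ii) Suppose that the claim fails for some $\kappa>0$. Then there are $B_n\ge2^n$ and $\Psi_n\in\mathcal A_{B_n}$ whose forecasts satisfy $\E(f_t^n-\mu_t)^2\le CB_n^{-\kappa}$. Let $\delta_n=B_n^{-\kappa/4}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $|f_0^n|\le n$ and $|\Psi_n(f_0^n,Y_0)-F_0(Y_0)|\le\delta_n$ for all large $n$.

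Fix $m>1+4/\kappa$, and choose distinct $y_1,\ldots,y_m$ for which the same is true with $y_i$ in place of $Y_0$. Let $\mathcal N_n$ be the closed $\delta_n$-neighborhood, in the maximum norm, of the curve $\{(\Psi_n(x,y_i))_{i\le m}:|x|\le n\}$. The curve is $B_n$-Lipschitz, so the volume of $\mathcal N_n$ is at most $C(1+nB_n/\delta_n)\delta_n^m$, which tends to zero. Hence $\liminf_n\mathcal N_n$ is a null set. It contains $(F_0(y_i))_{i\le m}$ almost surely, which again contradicts Lemma \ref{lem:sv}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[\AA str\"om and S\"oderstr\"om(1974)]{AS}
\AA str\"om, K.~J. and S\"oderstr\"om, T. (1974). Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. \emph{IEEE Transactions on Automatic Control}, 19, 769--773.

\bibitem[Banerjee et~al.(2005)]{BGW}
Banerjee, A., Guo, X., and Wang, H. (2005). On the optimality of conditional expectation as a Bregman predictor. \emph{IEEE Transactions on Information Theory}, 51, 2664--2669.

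\bibitem[Blasques et~al.(2015)]{BKL}
Blasques, F., Koopman, S.~J., and Lucas, A. (2015). Information-theoretic optimality of observation-driven time series models for continuous responses. \emph{Biometrika}, 102, 325--343.

\bibitem[Brownlees and Llorens-Terrazas(2021)]{BL}
Brownlees, C. and Llorens-Terrazas, J. (2021). Empirical risk minimization for time series: Nonparametric performance bounds for prediction. arXiv:2108.05184.

\bibitem[B\"uhlmann and McNeil(2002)]{BM}
B\"uhlmann, P. and McNeil, A.~J. (2002). An algorithm for nonparametric GARCH modelling. \emph{Computational Statistics \& Data Analysis}, 40, 665--683.

\bibitem[Chen and Wornell(2001)]{CW}
Chen, B. and Wornell, G.~W. (2001). Quantization index modulation: A class of provably good methods for digital watermarking and information embedding. \emph{IEEE Transactions on Information Theory}, 47, 1423--1443.

\bibitem[Deng et~al.(2026)]{DSC}
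Deng, R., Shen, G., and Chan, N.~H. (2026). Nonparametric GARCH: An iterated neural estimator. arXiv:2611.04157.

\bibitem[Devroye et~al.(1996)]{DGL}
Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[Duchamp and Stuetzle(1996)]{DS}
Duchamp, T. and Stuetzle, W. (1996). Extremal properties of principal curves in the plane. \emph{Annals of Statistics}, 24, 1511--1520.

\bibitem[Ferrante and Runggaldier(1990)]{FR}
Ferrante, M. and Runggaldier, W.~J. (1990). On necessary conditions for the existence of finite-dimensional filters in discrete time. \emph{Systems \& Control Letters}, 14, 63--69.

\bibitem[Grigoryeva and Ortega(2018)]{GO}
Grigoryeva, L. and Ortega, J.-P. (2018). Echo state networks are universal. \emph{Neural Networks}, 108, 495--508.

\bibitem[Hansen and Tong(2026)]{HT}
Hansen, P.~R. and Tong, C. (2026). Tweedie's formula and score-driven updating. arXiv:2605.15902.

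\bibitem[Hardt et~al.(2018)]{HMR}
Hardt, M., Ma, T., and Recht, B. (2018). Gradient descent learns linear dynamical systems. \emph{Journal of Machine Learning Research}, 19(29), 1--44.

\bibitem[Koopman et~al.(2016)]{KLS}
Koopman, S.~J., Lucas, A., and Scharth, M. (2016). Predicting time-varying parameters with parameter-driven and observation-driven models. \emph{Review of Economics and Statistics}, 98, 97--110.

\bibitem[Nelson(1992)]{Nelson}
Nelson, D.~B. (1992). Filtering and forecasting with misspecified ARCH models I. \emph{Journal of Econometrics}, 52, 61--90.

\bibitem[Nelson and Foster(1994)]{NF}
Nelson, D.~B. and Foster, D.~P. (1994). Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica}, 62, 1--41.

\bibitem[Ramsey(1974)]{Ramsey}
Ramsey, F.~L. (1974). Characterization of the partial autocorrelation function. \emph{Annals of Statistics}, 2, 1296--1301.

\bibitem[Siegelmann and Sontag(1995)]{SS}
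Siegelmann, H.~T. and Sontag, E.~D. (1995). On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 50, 132--150.

\bibitem[Straumann and Mikosch(2006)]{SM}
Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: A stochastic recurrence equations approach. \emph{Annals of Statistics}, 34, 2449--2495.

\bibitem[Witsenhausen(1968)]{Wit}
Witsenhausen, H.~S. (1968). A counterexample in stochastic optimum control. \emph{SIAM Journal on Control}, 6, 131--147.

\end{thebibliography}
\end{document}
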